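# On the Heavy-Traffic Price of Learning in Dynamic Routing with Value Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-gradient SARSA with a quadratic value function approximation has been proposed for learning weighted shortest queue routing over parallel servers. We ask whether the learned weights are better than weights chosen with no learning. As the load $\rho$ tends to one, every fixed positive weight vector gives an asymptotically optimal mean number of jobs, namely $1/(1-\rho)$. In contrast, if the servers are not identical and the softmax temperature is fixed below an explicit bound, every equilibrium of the learning algorithm is worse by an unbounded factor. For two servers, we prove that equilibria exist and that their mean number of jobs is asymptotic to an explicit constant times $(1-\rho)^{-2}/\log\frac1{1-\rho}$.

## I. Introduction

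Reinforcement learning (RL) offers a way to route jobs without knowing the service rates. Wu, Zhang and Jin [1] proposed a particularly transparent scheme for parallel servers. It approximates the action value by a weighted sum of squared queue lengths and trains the weights by semi-gradient SARSA (SGS). Jobs follow the resulting softmax weighted shortest queue (WSQ) policy. The analysis in [1] and its sequel [2] concerns stability and convergence, while the delay of the learned policy is assessed by simulation.

In this paper, we study that delay analytically. We ask two questions:

1. Near capacity, are the weights at which SGS can settle better than arbitrary weights?
2. If not, how much does learning cost?

Two lines of work bear on these questions. In queueing theory, heavy-traffic optimality of shortest-queue routing goes back to [3], and the drift method [4] extends it to broad classes of policies [5]. Threshold rules pool two servers when the threshold grows logarithmically with a large enough constant [6]. In these results, the designer chooses the policy parameters.

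In RL, softmax temporal-difference (TD) learning has fixed points in finite Markov decision processes (MDPs) [7]. Convergence of SARSA to a point or a region is studied in [8], [9]. Van Roy [10] bounded the performance loss at TD fixed points for state aggregation. Mehta and Meyn [11] showed that Q-learning can have a spurious equilibrium even when the basis spans the true value function. To our knowledge, the heavy-traffic delay at a SARSA equilibrium has not been determined. The difficulty is that the weights depend implicitly on the load and degenerate at different rates.

Theorem 1 answers the first question negatively. To split traffic unequally, a softmax rule needs a fixed gap between the marginal values of a slow and a fast server, so their features are not proportional. The TD error can then be orthogonal to both features only if the number of jobs is sharply concentrated. A nearly critical queue always fluctuates on the scale $1/(1-\rho)$, so concentration forces it to be much longer than that. Theorem 2 answers the second question for two servers.

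Our contributions are the following.

1. For any number of non-identical servers and any sufficiently low fixed temperature, we show that every SGS equilibrium is unboundedly worse than every fixed weight vector.
2. For identical servers, we show that asymptotically optimal equilibria exist.
3. For two servers, we obtain exact asymptotics for the equilibrium weights and delay.

Section II sets up the model. Section III states and proves the results. Section IV gives an example, and Section V concludes.

## II. Modeling and Formulation

### A. System modeling

There are $N\ge2$ exponential servers with rates $\mu_1\le\dots\le\mu_N$ and infinite buffers. Jobs arrive as a Poisson process of rate $\lambda<\mu:=\sum_n\mu_n$. The state $x\in\mathbb Z_{\ge0}^N$ lists the job numbers. Write
$$p_n=\mu_n/\mu,\qquad \rho=\lambda/\mu,\qquad \varepsilon=1-\rho,\qquad S=\|x\|_1 .$$
For $w\in\mathbb R_{>0}^N$, let
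$$\hat Q(x,a;w)=\sum_n w_n\phi_n(x,a),\qquad \phi_n(x,a)=(x_n+\mathbb I_{\{n=a\}})^2 .$$
The WSQ policy with temperature $\iota>0$ selects server $a$ with probability $\pi_w(a|x)\propto\exp(-\hat Q(x,a;w)/\iota)$.

Let $\mathcal L$ be the generator of the traffic process, divided by $\mu$. Unless stated otherwise, $\mathsf E$ and $\mathsf P$ refer to its stationary law, with $a\sim\pi_w(\cdot|x)$. The performance metric is $J(w)=\mathsf ES$, which is $\lambda$ times the mean system time. Comparison with a single pooled server shows that no routing policy has a mean below $\rho/\varepsilon$.

### B. MDP formulation

As in [1], the state $x[k]$ and action $a[k]$ are recorded at the transition epochs $t_k$. The one-step cost is $c[k+1]=\|x[k+1]\|_1(t_{k+1}-t_k)$, and the discount factor per transition is $\gamma\in(0,1)$. The TD error is
$$\Delta[k]=c[k+1]+\gamma\hat Q(x[k+1],a[k+1];w[k])-\hat Q(x[k],a[k];w[k]).$$

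### C. Semi-gradient SARSA and its equilibria

SGS draws $a[k+1]$ from $\pi_{w[k]}$ and sets
$$w[k+1]=w[k]+\alpha_k\Delta[k]\,\phi(x[k],a[k]).\tag{1}$$
Let $\bar\delta(w)$ be the stationary mean of $\Delta[k]\phi(x[k],a[k])$ for the jump chain with weights frozen at $w$. This is the mean update analyzed in [1]. We call $w\in\mathbb R^N_{>0}$ an *equilibrium* if $\bar\delta(w)=0$.

**Proposition 1.** *Each $w\in\mathbb R^N_{>0}$ induces a unique stationary law, which has all moments, and $\bar\delta$ is continuous. Suppose that $\alpha_k$ is nonincreasing and $\sum_k\alpha_k=\infty$. Then, almost surely, if (1) converges to a point of $\mathbb R^N_{>0}$, that point is an equilibrium.*

*Proof:* Fix $w^\circ$ and let $V=\sum_nw_n^\circ x_n^2$. The softmax mean of $w_a(2x_a+1)$ exceeds its minimum by at most $\iota\log N$, and that minimum is at most $\sum_np_nw_n(2x_n+1)$. Since $\rho<1$, we get $\mathcal LV\le-cS+C$ for all $w$ near $w^\circ$. Thus $\sqrt V$ has bounded jumps and uniformly negative drift outside a finite set. Hence $e^{\eta\sqrt V}$ has geometric drift for small $\eta$, as in [12].

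This gives positive recurrence of the irreducible chain. It also gives moment bounds that hold uniformly, even if the weights vary within the neighborhood. Any weak limit of stationary laws as $w\to w^\circ$ is stationary for $w^\circ$, so $\bar\delta$ is continuous.

For the last claim, cover the orthant by countably many such neighborhoods. By starting at a later epoch and freezing the weights before they exit, we may assume that they stay in one of them. By the martingale strong law, the conditional increments of $f(x[k])$ have Cesàro limit zero for polynomially bounded $f$. Taking $f=V^r$ bounds the empirical moments. Taking indicators shows that, if $w[k]\to w$, the empirical law converges to the stationary law of the jump chain for $w$.

Hence $\Delta[k]\phi$ has Cesàro limit $\bar\delta(w)$. By summation by parts, $(w[k]-w[0])/\sum_{j<k}\alpha_j$ has the same limit, which must be zero. ∎

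A projection that is inactive near the limit does not affect this conclusion. The algorithm in [1] also discards updates above a threshold. That changes the mean update, and we do not treat it.

## III. Price of Learning

Fix the service rates, $\gamma$ and $\iota$, and let $\varepsilon\to0$. Define
$$\theta=(1-\gamma)\mu\iota,\qquad d=\theta\log(\mu_N/\mu_1).$$
The condition $d<1$ holds at every sufficiently low temperature.

**Theorem 1 (Price of learning).**

1. *For every fixed $w\in\mathbb R^N_{>0}$, $\varepsilon J(w)\to1$.*
2. *If $d=0$, then for all small $\varepsilon$ there are equilibria $w^\varepsilon$ with $\varepsilon J(w^\varepsilon)\to1$.*
3. *If $0<d<1$, then every sequence of equilibria $w^\varepsilon$ satisfies $\varepsilon J(w^\varepsilon)\to\infty$.*

Part 1 is a variant of classical results [3]–[5] and serves as the benchmark. For the next theorem, let $\sigma(u)=1/(1+e^{-u})$.

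**Theorem 2 (Exact rate).** *Let $N=2$ and $\mu_1<\mu_2$, and put*
$$A=\int_{-d}^1\log\frac{\sigma(u/\theta)}{p_1}\,du,\qquad B=\log\frac{\sigma(1/\theta)}{p_1}.$$
*For all small $\varepsilon$ there are equilibria $w^\varepsilon$ such that*
$$J(w^\varepsilon)\sim\frac{4dA}{(1+d)B}\cdot\frac1{\varepsilon^2\log(1/\varepsilon)},$$
$$2(1-\gamma)\mu\,w_1^\varepsilon\sim\frac A{\log(1/\varepsilon)},\qquad 2(1-\gamma)\mu\,w_2^\varepsilon\sim\frac1{J(w^\varepsilon)}.$$
*If $d<1$, every sequence of equilibria has these asymptotics.*

Sections III-A to III-C prove Theorem 1, and Sections III-D to III-F prove Theorem 2. Limits are taken along sequences $(\varepsilon,w)$ with $\varepsilon\to0$. Positive constants $c,C$ may change from line to line but do not vary along the sequence. For random variables, $\|\cdot\|_r$ is the $L^r$ norm.

### A. Equilibrium and balance equations

Set
$$\omega_n=2(1-\gamma)\mu w_n,\quad b=\max_n\omega_n,\quad h=\Big(\sum_n\omega_n^{-1}\Big)^{-1},\quad\beta_n=h/\omega_n,$$
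$$v_n=\omega_nx_n,\quad z_n=\omega_n(x_n+\mathbb I_{\{n=a\}}),\quad \tau=hS=\sum_n\beta_nv_n,\quad I=\sum_np_n\mathbb I_{\{x_n=0\}}.$$
The total jump rate at $x$ is $\mu(2-\varepsilon-I)$. The stationary law of the jump chain is $\mathsf P$ reweighted by this rate. Let $D(x,a)$ be this rate times the conditional mean TD error. Then $w$ is an equilibrium exactly when
$$F_n:=\mathsf E[hDz_n^2]=0\quad\text{for all }n.$$
Both values of $\hat Q$ in the TD error differ from $\sum_nw_nx_n^2$ by $O(b+\max_nv_n)$. Therefore
$$hD=\tau-\Big(1-\frac{\varepsilon+I}2\Big)\sum_n\beta_nv_n^2+hR,\qquad |R|\le C(1+b+\max_nv_n).\tag{2}$$

For a polynomially bounded $f$ with derivative $g$, the identity $\mathsf E\mathcal Lf(\tau)=0$ reads
$$\mathsf E[(\varepsilon-I)g(\tau)]=h^{-1}\mathsf E[\rho r_++(1-I)r_-],\tag{3}$$
where $r_\pm=f(\tau\pm h)-f(\tau)\mp hg(\tau)$. The right side is at most $h\,\mathsf E\sup_{|u-\tau|\le h}|g'(u)|$ in modulus. Constant and linear $g$ give
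$$\mathsf EI=\varepsilon,\qquad \mathsf E[IS]=\varepsilon J-\rho.\tag{4}$$

We also use the size-biased law, $\hat{\mathsf E}f=\mathsf E[Sf]/J$. By (4), $\hat{\mathsf E}I\le\varepsilon$. Level crossing gives $\mathsf P(S=j+1)\ge\rho\,\mathsf P(S=j)$, and $\hat{\mathsf P}$ inherits this inequality. Summing a geometric series yields
$$\mathsf P(S=j)\le\varepsilon,\qquad\hat{\mathsf P}(S=j)\le\varepsilon\qquad\text{for all }j.\tag{5}$$
Level crossing for $x_n$, together with (4), gives $\mathsf P(x_n=j)\le\varepsilon p_n^{-j-1}$. Hence
$$\mathsf Ex_n\ge c\log(1/\varepsilon).\tag{6}$$

### B. State-space collapse, uniformly in $w$

Let $d_n=\theta\log(\mu_N/\mu_n)$ and $\bar d=\sum_n\beta_nd_n$. Define
$$t=\tau+Nh/2-\bar d,\qquad y_n=v_n+\omega_n/2-d_n-t,\qquad Y=\max_n|y_n|.$$
Then $\sum_n\beta_ny_n=0$, and $\pi_n:=\pi_w(n|x)$ is proportional to $p_ne^{-y_n/\theta}$. The next lemma adapts the drift method of [4] to degenerate weights.

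**Lemma 1.** *For every $r\ge1$, $\|Y\|_r\le C(1+b)$. If $b\to0$, then $\mathsf EY^r\to0$ and $\hat{\mathsf E}Y^r\to0$. If $d=0$ and $b\asymp\varepsilon$, then $\|Y\|_r=O(\sqrt\varepsilon)$.*

*Proof:* For even $k$, let
$$W=\sum_n\frac{y_n^k}{k\omega_n},\qquad \psi_j=y_j^{k-1}-\sum_n\beta_ny_n^{k-1}.$$
A jump of $\pm1$ in $x_j$ changes $y_n$ by $\pm(\omega_n\mathbb I_{\{n=j\}}-h)$, which is at most $\omega_n$ in modulus. So it changes $W$ by $\pm\psi_j+O(b(Y+b)^{k-2})$. Next,
$$\sum_j(\pi_j-p_j)\psi_j=\sum_{i<j}(\pi_jp_i-\pi_ip_j)(y_j^{k-1}-y_i^{k-1}).$$
Every term is nonpositive. The pair with the smallest and largest $y_n$ contributes at most $-c_0Y^{k-1}\min(1,Y)$, where $c_0=p_1^2(1-e^{-1/\theta})$ does not depend on $k$. If $x_j=0$, then $y_j\le\min_ny_n+d+b$, so $\psi_j\le(k-1)(d+b)Y^{k-2}$. Thus
$$\mathcal LW\le-c_0Y^{k-1}\min(1,Y)+2\varepsilon Y^{k-1}+C(b+dI)(Y+b)^{k-2}.\tag{7}$$
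Since $\mathsf E\mathcal LW=0$, this gives $\|Y\|_{k-1}\le C(1+b)$. If $b\to0$, the last two terms vanish in mean by Hölder's inequality, so $\mathsf EY^r\to0$.

For the size-biased claim, use
$$\mathcal L(SW)=S\,\mathcal LW+(I-\varepsilon)W+O((Y+b)^{k-1}).$$
Because $t$ is the $\beta$-average of $v_n+\omega_n/2-d_n$,
$$W\le\frac2kY^{k-1}\Big(S+N+\sum_nd_n/\omega_n\Big).$$
Also, $v_N\ge0$ implies $v_n\ge d_n-2Y-b$, so eventually $\sum_nd_n/\omega_n\le2J$. Take expectations and divide by $J$:
$$c_0\hat{\mathsf E}[Y^{k-1}\min(1,Y)]\le\hat{\mathsf E}[(2\varepsilon+2I/k)Y^{k-1}]+C\hat{\mathsf E}[(b+I)(Y+b)^{k-2}]+o(1).$$
For $k\ge8/c_0$, the first term on the right is absorbed by the left side on $\{Y\ge1\}$ and is $O(\varepsilon)$ elsewhere. Hence $\hat{\mathsf E}Y^{k-1}$ is bounded. Hölder's inequality and $\hat{\mathsf E}I\le\varepsilon$ then show that the left side tends to zero. As $k$ can be arbitrarily large, $\hat{\mathsf E}Y^r\to0$.

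Finally, let $d=0$ and $b\asymp\varepsilon$. For large $C_1$, the right side of (7) is at most $-bY^{k-2}$ when $Y\ge C_1\sqrt b$, and at most $Cb^{k/2}$ otherwise. So $\|Y\|_{k-2}=O(\sqrt b)$. ∎

*Proof of Theorem 1, parts 1 and 2:* On $\{I>0\}$ we have $\tau\le2Y+d+b$. For fixed $w$, Cauchy–Schwarz therefore gives $\mathsf E[IS]=O(\sqrt\varepsilon)$. Part 1 follows from (4).

For $d=0$, take equal weights with $h=\zeta\varepsilon$ and $\zeta\in[1/8,1/2]$. For $j\ge1$,
$$\mathsf E[I\tau^j]\le\varepsilon^{3/4}\|2Y+b\|_{4j}^j=o(\varepsilon).$$
By (3) and induction, $\mathsf E\tau^j=j!\zeta^j+o(1)$. In particular, $\varepsilon J\to1$. The $F_n$ coincide by symmetry, and (2) gives $F_n=6\zeta^3-24\zeta^4+o(1)$. This changes sign on $[1/8,1/2]$, so an equilibrium exists. ∎

### C. Concentration at an equilibrium

**Lemma 2.** *Along any sequence of equilibria, $b=O(1/\log(1/\varepsilon))$ and $\|\tau\|_4=O(1)$.*

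*Proof:* Let $M=1+b+Y$. All $v_n$ and $z_n$ lie within $CM$ of $\tau$. By (2) and Jensen's inequality,
$$hD\le-\tau^2/4+CM(\tau+M).$$
Hence $hDz_n^2\le-c\tau^4+CM^4$, and $F_n=0$ gives $\|\tau\|_4\le C(1+b)$. Applying (6) to a server with $\omega_n=b$ yields $cb\log(1/\varepsilon)\le C(1+b)$. ∎

Now assume $0<d<1$, and consider the concave quadratic
$$G(u)=\sum_n\beta_n(u+d_n)(1-u-d_n).$$
It satisfies $G(0)\ge0$, $G(1-d)\ge0$ and $G(1)\le0$. Thus $G(u)=(t_*-u)(u-t_-)$ with $t_-\le0$ and $t_*\in[1-d,1]$. Put $\tau_*=t_*+\bar d$.

**Lemma 3.** *Along any sequence of equilibria, $\tau-\tau_*\to0$ in $\hat{\mathsf P}$-probability, and $h=o(\varepsilon)$.*

*Proof:* Let $r=1+d/t_*$ and $H=z_1^2-r^2z_N^2$. For $S\ge1$, let
$$\Theta=1-\Big(1-\frac{\varepsilon+I}2\Big)\sum_n\frac{x_n}Sv_n.$$
Then $D=S\Theta+R$. We have $\mathsf E[DH]=0$, and $\mathsf E|RH|=O(1)$ by Lemmas 1 and 2. Therefore
$$\hat{\mathsf E}[\Theta H]\to0.\tag{8}$$

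For large $C_1$, the inequality $t\ge C_1(1+Y)$ implies $\Theta\le-1$ and $H\le-1$, because $r\ge1+d$. Otherwise $|\Theta H|\le C(1+Y)^3$. By Lemma 1, the negative part of $\Theta H$ is uniformly integrable under $\hat{\mathsf P}$.

To bound the expectation in (8) from below, we may therefore restrict to $\{I=0,\ Y\le\eta_\varepsilon\}$, where $\eta_\varepsilon\to0$ so slowly that this event has $\hat{\mathsf P}$-probability tending to one. There $\Theta H\ge1$ if $t>2C_1$. For $t\le2C_1$ we have, uniformly, $t\ge-o(1)$, $v_n=t+d_n+o(1)$, and
$$H=\frac d{t_*}(t_*-t)(t+d+rt)+o(1).$$
Two cases remain.

- If $t\le(1-d)/2$, then $H\ge c$ and $\Theta\ge1-\max_nv_n\ge c$.
- If $t>(1-d)/2$, then $\Theta=G(t)/(t+\bar d)+o(1)$, so $\Theta H\ge c(t-t_*)^2-o(1)$.

Thus (8) forces $t-t_*\to0$ in $\hat{\mathsf P}$-probability, which is the first claim. For each $\eta>0$, (5) now gives $1-o(1)\le\varepsilon(2\eta/h+1)$. Hence $h=o(\varepsilon)$. ∎

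*Proof of Theorem 1, part 3:* By Lemma 3, $\varepsilon S=\varepsilon\tau/h\to\infty$ in $\hat{\mathsf P}$-probability. Suppose that $\varepsilon J\le M$ along a subsequence. By Markov's inequality and (5), the event $\{1/4<\varepsilon S\le4M\}$ has $\mathsf P$-probability at least $1/2-\varepsilon$. Its $\hat{\mathsf P}$-probability is then at least $(1/2-\varepsilon)/(4M)$, a contradiction. ∎

### D. Averaging for two servers

From now on, $N=2$ and $d>0$.

**Lemma 4.** *Suppose that $h=O(\varepsilon)$ and $b=O(1/\log(1/\varepsilon))$. Then all moments of $v_1,v_2$ are bounded. For each $\eta>0$,*
$$\mathsf E[I(\tau-\bar d-\eta)_+]\le Ce^{-c/b}.$$

*Proof:* Let $\chi=v_1-v_2+(\omega_1-\omega_2)/2$, so that $\pi_1=\sigma(-\chi/\theta)$. Let $U$ be the distance from $\chi$ to $[0,d]$, and fix $\eta>0$.

If $\chi\ge d+\eta$, then $x_1>0$ and $\pi_1\le p_1-c$, so $\mathcal L\chi\le-cb$. If $\chi\le-\eta$, then $x_2>0$ and $\pi_1\ge1/2>p_1$, so $\mathcal L\chi\ge cb$. The jumps of $\chi$ are at most $b$. Hence, for small $c_1$, the function $f=e^{c_1(U-\eta)/b}$ satisfies $\mathcal Lf\le-cf+C$, and $\mathsf Ef\le C$.

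On $\{I>0\}$ we have $\tau\le\bar d+U+b$. So, for $M>0$ and $j\ge1$,
$$\mathsf E[I(\tau-\bar d-2\eta-M)_+^j]\le Ce^{-c_1M/b}.$$
This proves the second claim, since $\eta$ and $M$ are arbitrary. For large $M$, the right side is $O(\varepsilon)$. Then (3) with $g(u)=(u-\bar d-2\eta-M)_+^j$ bounds $\mathsf E\tau^j$ by induction on $j$. Finally, $v_n\le\tau+|\chi|+b$. ∎

Let $s$ be a server with $\omega_s=b$, and let $\ell$ be the other. We pass to a subsequence on which $s$ is constant. Put $\kappa=\theta\log(p_\ell/p_s)\in\{d,-d\}$, and define
$$B(u)=\log\frac{\sigma(u/\theta)}{p_s},\qquad A(u)=\int_{-\kappa}^uB.$$
The function $B$ is strictly increasing, has bounded derivative, and vanishes at $-\kappa$.

For $u\in\mathbb R$, the *frozen chain* is the birth–death chain on $\mathbb Z_{\ge0}$ with death rate $p_s$ and birth rates $\rho\sigma_j$, where
$$\sigma_j=\sigma\big((u-b(j+\tfrac12))/\theta\big).$$
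Let $\nu_u$ be its stationary law, and set
$$q(u)=p_s\nu_u(0),\qquad m(u)=\sum_j\nu_u(j)\,b^2\big(j^2+(2j+1)\sigma_j\big).$$
For small $\varepsilon$, the function $q$ decreases strictly and continuously from $p_s$ to $0$. Define $\tau_0$ by $q(\tau_0)=\varepsilon$. Since $\rho\sigma_j\le p_s/2$ when $bj\ge u+C$, we also have $m(u)\le C(1+u^2)$ for $b\le1$.

**Lemma 5.** *If $b\to0$, then locally uniformly in $u>-\kappa$,*
$$-b\log q\to A,\qquad -b(\log q)'\to B,\qquad m\to(u+\kappa)^2,\qquad m'\to2(u+\kappa).$$

*Proof:* The ratio $\nu_u(j+1)/\nu_u(j)=\rho\exp B(u-b(j+\frac12))$ decreases in $j$, so $\nu_u$ is log-concave. Let $v^\circ=u+\kappa+O(\varepsilon)$ solve $\rho e^{B(u-v^\circ)}=1$. Put $j^\circ=\lfloor v^\circ/b\rfloor$ and $\xi=(bj-v^\circ)/\sqrt b$. Summing the logarithms of the ratios gives, for bounded $\xi$,
$$\log\frac{\nu_u(j)}{\nu_u(j^\circ)}=-\tfrac12B'(-\kappa)\xi^2+o(1).$$
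Log-concavity then gives uniform exponential tails. So $\xi$ converges, with all moments, to a centered Gaussian of variance $1/B'(-\kappa)$, and $\nu_u(j^\circ)\asymp\sqrt b$. This gives the limit of $m$. A Riemann sum over $0\le j<j^\circ$ gives the limit of $b\log q$.

Next, $\partial_u\log\nu_u(j)=H_j-\nu_u(H)$, where $H_j=\sum_{i<j}B'(u-b(i+\frac12))$. Hence $-b(\log q)'=b\nu_u(H)\to B(u)$.

The quantity $\sqrt b(H_j-H_{j^\circ})$ is $O(1+|\xi|)$, and it equals $B'(-\kappa)\xi+o(1)$ for bounded $\xi$. The function averaged in $m$ is $(v^\circ)^2+2v^\circ\sqrt b\,\xi+O(b(1+\xi^2))$. Its covariance with $H_j$ therefore tends to $2(u+\kappa)$. Its own $u$-derivative has mean $O(b)$, which completes the limit of $m'$. ∎

We now work under the condition
$$h=o(\varepsilon),\qquad h^{1/300}\le b=O(1/\log(1/\varepsilon)).\tag{9}$$

**Lemma 6.** *Assume (9), and let $P_\ell=p_\ell\mathsf P(x_\ell=0)$. For polynomials $g$ of degree at most five with bounded coefficients,*
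$$\mathsf E[Ig(\tau)]=\mathsf E[q(\tau)g(\tau)]+g(0)P_\ell+O(\varepsilon h^{0.9}),\tag{10}$$
$$\mathsf E[z_s^2g(\tau)]=\mathsf E[m(\tau)g(\tau)]+O(h^{0.9}).\tag{11}$$
*For fixed $0<u'<u$,*
$$\mathsf E[I(\tau-u)_+]\le2q(u')\mathsf E\tau+O(h^2).\tag{12}$$

*Proof:* Let $K=\lceil h^{-1/150}\rceil$ and $T=K^3$, so that $b\ge K^{-1/2}$. Call a quantity *negligible* if it is $O(h^r)$ for every $r$. By Lemma 4 and Cauchy–Schwarz, negligible events contribute negligibly to the expectations above.

Run the stationary process with generator $\mathcal L$ for time $T$. By Lemma 4, we may condition on an initial state with $x_s(0)\le K$ and $\tau(0)\le\sqrt K/2$. Compare $x_s$ with the frozen chain that has the same initial value and $u=\tau(0)$.

Outside a negligible event, the arrival and potential-service clocks ring at most $4T$ times. As long as $x_s\le2K$, we then have
$$v_\ell+\omega_\ell/2=\tau(0)+O(hT),$$
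because $v_\ell=\omega_\ell(S-x_s)$ and $\omega_\ell=h/(1-h/b)$. On $[K,2K]$, both chains have birth rate below $p_s/2$. Each thus reaches $2K$ with negligible probability. Since $\log\sigma$ is 1-Lipschitz, the likelihood ratio of any remaining path of clock rings and routing decisions is $\exp(O(hT^2))$.

Now run the frozen chain independently of a stationary copy until they meet. The copy also stays below $2K$ outside a negligible event. Birth rates decrease in $j$, so the distance between the copies is a supermartingale. It makes unit jumps at rate at least $p_s$ until it reaches zero. It therefore hits $0$ or $2K$ in mean time $O(K^2)$ from any starting pair. By the Markov property, failure to meet by time $T$ is negligible. Consequently,
$$\mathsf P(x_s(T)=j\mid x(0))=(1+O(hK^6))\,\nu_{\tau(0)}(j)+\text{negligible},\qquad j\le2K.$$

On the retained paths, $|g(\tau(0))|\le CK^3$, $|g(\tau(T))-g(\tau(0))|\le ChK^5$ and $z_s^2\le CK^2$. Since $hK^{11}=O(h^{0.9})$, stationarity gives (11). It also gives
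$$\mathsf E[p_s\mathbb I_{\{x_s=0\}}g(\tau)]=\mathsf E[q(\tau)g(\tau)]+O(h^{0.9})\,\mathsf Eq(\tau)+\text{negligible}.$$
Taking $g=1$ shows that $\mathsf Eq(\tau)\le2\varepsilon$. On $\{x_\ell=0\}$, we have $\tau=hx_s\le hK$ outside a negligible event. As $P_\ell\le\varepsilon$, this proves (10).

For (12), the event $\{x_\ell=0\}$ contributes negligibly. On the retained paths, $(\tau(T)-u)_+\le\tau(0)\mathbb I_{\{\tau(0)\ge u'\}}$. The claim follows because $q$ is decreasing. ∎

### E. Two expressions for the variance

Let $\mathcal V=\operatorname{Var}\tau$. We compute $\mathcal V$ first from the queueing dynamics and then from the equilibrium equations. Throughout this subsection, assume (9) and
$$\tau_0\to\tau_\infty\in(\max(0,-\kappa),\infty).\tag{13}$$
By Lemma 5, $b\log(1/\varepsilon)\to A(\tau_\infty)>0$.

**Lemma 7.** *We have $\tau\to\tau_\infty$ in every $L^r$, and*
$$ch^2/\varepsilon^2\le\mathcal V\le C(h/\varepsilon+h^{0.9}).\tag{14}$$
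*For each $\eta>0$,*
$$\mathsf E\big[|\tau-\tau_\infty|^5;\,|\tau-\tau_\infty|>\eta\big]+h^{0.9}=o(\mathcal V+\varepsilon).\tag{15}$$
*If $c\varepsilon^2\le h\le C\varepsilon^{3/2}$, then*
$$\mathcal V\sim\frac{bh}{\varepsilon B(\tau_\infty)}.\tag{16}$$

*Proof:* Let $X=\tau-\tau_0$ and $Z=\varepsilon-q(\tau)$. They have the same sign. Lemma 5 and monotonicity give $|Z|\ge c\varepsilon\min(1,|X|/b)$. By (3), (4) and (10),
$$\mathsf EZ-P_\ell=O(\varepsilon h^{0.9}),\tag{17}$$
$$\mathsf E[XZ]+\tau_0P_\ell=\rho h+O(\varepsilon h^{0.9}),\tag{18}$$
$$\mathsf E[X^5Z]+\tau_0^5P_\ell=O(h\,\mathsf EX^4+\varepsilon h^{0.9}).\tag{19}$$

From (18), $\mathsf E[X^2;|X|\le1]\le C(h/\varepsilon+h^{0.9})$. For fixed $\eta\le1$, let $T_\eta=\mathsf E[|X|^5;|X|>\eta]$. Eventually, with $C$ independent of $\eta$,
$$\mathsf EX^4\le C\eta^2(h/\varepsilon+h^{0.9})+T_\eta/\eta,\qquad T_\eta\le C(h/\varepsilon)\mathsf EX^4+Ch^{0.9}.$$
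Since $h/\varepsilon\to0$, we get $T_\eta\le C\eta^2h^2/\varepsilon^2+Ch^{0.9}$. As $T_\eta$ is nonincreasing in $\eta$, it follows that $T_\eta=o(h^2/\varepsilon^2)+O(h^{0.9})$ for each fixed $\eta$.

This proves the upper bound in (14) and, with Lemma 4, the convergence of $\tau$. The lower bound in (14) follows from (5). Separating the cases $h\le\varepsilon^{1.2}$ and $h>\varepsilon^{1.2}$ shows that $h^{0.9}=o(\varepsilon+h^2/\varepsilon^2)$. This gives (15).

Now let $c\varepsilon^2\le h\le C\varepsilon^{3/2}$. The right side of (19) is $O(h\sqrt\varepsilon)$, so $P_\ell=o(h)$. On $\{|X|>b^2\}$, each of
$$|Z|,\qquad XZ,\qquad \varepsilon|X|/b,\qquad \varepsilon X^2/b$$
is at most $Cb^{-10}X^5Z$. Each therefore has expectation $o(h)$ on that event. On $\{|X|\le b^2\}$, Lemma 5 gives $Z=(B(\tau_\infty)+o(1))\varepsilon X/b$. Hence (18) yields $\mathsf EX^2\sim bh/(\varepsilon B(\tau_\infty))$, and (17) yields $\mathsf EX=o(\|X\|_2)$. This proves (16). ∎

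**Lemma 8.** *We have $F_\ell\to\tau_\infty^3(1-\tau_\infty)$. If $F_\ell=0$ along the sequence, then $\tau_\infty=1$ and*
$$\frac{F_s}{m(1)}=\frac{2\kappa}{1+\kappa}\mathcal V-\frac\varepsilon2+o(\mathcal V+\varepsilon).\tag{20}$$

*Proof:* Since $\beta_s=h/b=O(h^{0.9})$, (2) and Lemma 4 give, in every $L^r$,
$$hD=\tau(1-\tau)+\tfrac12(\varepsilon+I)\tau^2+O(h^{0.9}),\qquad z_\ell=\tau+O(h^{0.9}).$$
By (3), $\mathsf E[I\tau^4]=\varepsilon\mathsf E\tau^4+O(h)$. Thus
$$F_\ell=\mathsf E[\tau^3(1-\tau)]+\varepsilon\mathsf E\tau^4+O(h^{0.9}),\tag{21}$$
which proves the first claim.

Suppose that $F_\ell=0$, so that $\tau_\infty=1$. If $x_s=0$, then $z_s\le b$. If $x_\ell=0$, then $\tau=\beta_sv_s$. Since $\mathsf E[I\tau^2]=O(\varepsilon)$ by (3), it follows that $\mathsf E[I\tau^2z_s^2]=o(\varepsilon)$. With (11),
$$F_s=\mathsf E[\tau(1-\tau)m(\tau)]+\tfrac12\varepsilon m(1)+o(\varepsilon)+O(h^{0.9}).$$
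Divide by $m(1)$ and subtract (21):
$$\frac{F_s}{m(1)}=\mathsf E\Big[\tau(1-\tau)\Big(\frac{m(\tau)}{m(1)}-\tau^2\Big)\Big]-\frac\varepsilon2+o(\mathcal V+\varepsilon).$$
For $|\tau-1|\le\eta$ with $\eta$ small, Lemma 5 shows that the integrand is
$$\Big(\frac{2\kappa}{1+\kappa}+O(\eta)+o(1)\Big)(\tau-1)^2.$$
The remaining part of the expectation is $o(\mathcal V+\varepsilon)$ by (15).

Finally, (21), (15) and $F_\ell=0$ give $\mathsf E(\tau-1)=O(\mathsf E(\tau-1)^2+\varepsilon)$. Hence $\mathsf E(\tau-1)^2=\mathcal V+o(\mathcal V+\varepsilon)$. Letting $\eta\to0$ proves (20). ∎

### F. Proof of Theorem 2

*Existence.* Take $s=1$, so that $\kappa=d$, $A(1)=A$ and $B(1)=B$. Let $\zeta_*=(1+d)B/(4dA)$. Parametrize the weights by
$$b=\frac{A(u)}{\log(1/\varepsilon)},\qquad h=\zeta\varepsilon^2\log(1/\varepsilon),\qquad(u,\zeta)\in[\tfrac12,2]\times[\tfrac12\zeta_*,2\zeta_*].$$
Condition (9) holds. Along any sequence on which $(u,\zeta)$ converges, Lemma 5 gives (13) with $\tau_\infty=\lim u$. By Lemma 8, for small $\varepsilon$ we have $F_2>0$ on the side $u=1/2$ and $F_2<0$ on the side $u=2$. On the zero set of $F_2$, (16) and (20) give, uniformly,
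$$u=1+o(1),\qquad\frac{F_1}{\varepsilon m(1)}=\frac12\Big(\frac\zeta{\zeta_*}-1\Big)+o(1).\tag{22}$$

Fix a small $\varepsilon$. By compactness, for large $M$ the function $F_1+M(\zeta-\zeta_*)|F_2|$ is negative on the bottom side and positive on the top side.

The Poincaré–Miranda theorem [13] states that two continuous functions on a rectangle have a common zero if one has opposite signs on the vertical sides and the other has opposite signs on the horizontal sides. Here it gives a point with $F_1=F_2=0$. By (22), $u\to1$ and $\zeta\to\zeta_*$ at these points. The stated asymptotics follow from $J=\mathsf E\tau/h\sim1/h$ and $\omega_2\sim h$.

*All equilibria.* Let $d<1$, and take any sequence of equilibria. We first verify (9) and (13). Lemmas 2 and 3 give $b=O(1/\log(1/\varepsilon))$ and $h=o(\varepsilon)$.

Suppose that $0<u\le\tau_*-\eta$ with $\eta>0$ fixed. Lemma 3 gives
$$\mathsf E(\tau-u)_+=\mathsf E\tau\cdot\hat{\mathsf E}(1-u/\tau)_+\ge c\,\mathsf E\tau.$$
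Theorem 1 gives $\varepsilon\mathsf E\tau/h=\varepsilon J\to\infty$. So, by (3), eventually
$$\mathsf E[I(\tau-u)_+]\ge\varepsilon\mathsf E(\tau-u)_+-h\ge c\varepsilon\mathsf E\tau\ge h.\tag{23}$$
Take $u=\bar d+(1-d)/2$ and compare with Lemma 4. This yields $b\ge c/\log(1/h)$, so (9) holds.

In particular, $\beta_s\to0$. Since $G(u)=(u+\bar d)(1-u-\bar d)-\beta_1\beta_2d^2$, it follows that $\tau_*\to1$. Now (12) and (23) show that $q(u')\ge c\varepsilon$ for each fixed $u'\in(0,1)$. By Lemma 5, $q$ falls by a factor of at least $e^{c/b}$ across any fixed compact subinterval of $(-\kappa,1)$ of positive length. Hence $\liminf\tau_0\ge1$.

Moreover, $\tau_0$ is bounded above, because $b\log(1/\varepsilon)$ is bounded and $A(u)\to\infty$ as $u\to\infty$. Every subsequence thus has a further subsequence satisfying (13).

On such a subsequence, Lemma 8 gives $\tau_\infty=1$. As $F_s=0$ and $1+\kappa>0$, equation (20) forces $\kappa>0$. Therefore $s=1$ and
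$$\mathcal V\sim\frac{1+d}{4d}\,\varepsilon.$$
The two bounds in (14) now give $c\varepsilon^2\le h\le C\varepsilon^{3/2}$, so (16) applies. Equating the two expressions for $\mathcal V$ and using $b\sim A/\log(1/\varepsilon)$ gives $h\sim\zeta_*\varepsilon^2\log(1/\varepsilon)$. The asymptotics follow as before. ∎

## IV. Example

The experiment in [1] uses service rates $(0.5,2.5,5)$ and $\iota=0.01$. Then
$$d=0.08(1-\gamma)\log10<0.19,$$
so part 3 of Theorem 1 applies for every discount factor. That experiment was run at $\rho=1/4$, and our results do not contradict the small optimality gap reported there. They show that, with these parameters, no bounded gap can hold at equilibria across all loads. We have not estimated the load at which the loss becomes large.

For two servers, Theorem 2 also describes the learned policy. The slow server holds only $O(\log(1/\varepsilon))$ jobs on average, and the fast server holds the rest. Since $P_\ell=o(h)$ while $\mathsf EI=\varepsilon$, almost all spare capacity is spent idling the slow server. The policy thus resembles a logarithmic threshold rule [6] whose threshold is barely large enough for stability.

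## V. Conclusion

In this paper, we studied the delay at the equilibria of semi-gradient SARSA routing. Every fixed WSQ policy is heavy-traffic optimal. Yet with non-identical servers and a fixed low temperature, every positive weight vector to which recursion (1) can converge is unboundedly suboptimal. For two servers, the loss factor is of exact order $1/(\varepsilon\log(1/\varepsilon))$.

We do not claim that the iterates converge. Other questions left open are (i) existence and the exact rate for three or more non-identical servers, (ii) the full set of equilibria when $d\ge1$, and (iii) how fast the temperature must decrease with $\varepsilon$ to remove the loss.
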